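# The Cost of Forgeable Role Words in Two-Layer Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Many chat templates protect message boundaries with special tokens but name the sender with an ordinary word, which an attacker can copy. Edelman et al. (2026) construct a two-layer, one-head transformer that tracks roles under all such injections, with attention scores of order at least $T\log T$ at context length $T$. We determine how far this can be reduced. Call the *scale* of a transformer a common bound on its scores, activations, Lipschitz constants and head count. We consider two-layer causal softmax transformers of any width, with $H$ heads per layer, in which positions enter only through attention scores. For $H\le \log T/(\log\log T)^2$, the least scale that tracks roles with constant margin on every conversation is
$$\exp\Big(\Theta\big(\sqrt{(\log T)/H}\big)\Big).$$
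The lower bound uses forged headers with random role words. The matching construction uses absolute positions in its scores, together with feed-forward blocks. If the role words are reserved tokens, scale $O(\log^2T)$ suffices with two layers and one head. All results are asymptotic and concern expressivity, not training.

## 1 Introduction

An LLM agent receives its user's instructions and its tools' untrusted outputs in one token stream, and it has to keep them apart. In a **role spoofing** attack, untrusted text imitates a message from the user (Chang et al., 2026; Ye et al., 2026; Edelman et al., 2026). Chat templates guard against this with special tokens that cannot occur in content. In the template studied by Edelman et al., only the boundary is protected. The word after it, which names the sender, is ordinary text.

Edelman et al. show that this protection is enough in principle. Their Theorem A.1 gives a two-layer transformer that finds the true role under every injection. Its second layer prefers recent headers through a penalty linear in distance, and so has scores of order $T\log T$. Picking out a single marked token takes scores of order only $\log T$. *How much of this gap is necessary?*

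We answer this for two-layer transformers whose positional information enters through the scores. With one head, the best possible scale is $\exp(\Theta(\sqrt{\log T}))$. This is below every power of $T$ and above every power of $\log T$. In particular, multiplying the bounded scores of a fixed two-layer model by a power of $\log T$ cannot make it robust at all lengths. The cost comes from the forgeable role word: reserving that word brings the scale down to $O(\log^2T)$.

| Role words | Layers | Heads | Scale | Source |
|---|---|---|---|---|
| Forgeable | 2 | 1 | $\mathrm{poly}(T)$ suffices | Edelman et al. (2026) |
| Forgeable | 2 | $H$ | $\exp(\Theta(\sqrt{(\log T)/H}))$ is optimal | Theorems 3.3 and 4.1 |
| Reserved | 2 | 1 | $O(\log^2T)$ suffices | Theorem 5.2 |
| Forgeable | 3 | 1 | $O(\log^2T)$ suffices | Theorem 5.2 |

*Table 1: Robust role tracking in the model of Section 2. The second row assumes $H\le\log T/(\log\log T)^2$.*

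The exponent has a short explanation. At scale $W$, the second layer can rank only $\mathrm{poly}(W)$ headers by recency. To go further, it needs later positions to relay each header's role, once for each of about $\log T/\log W$ ranges of distance. A first-layer score cannot depend on whether a role word follows a real start, so forged role words must be relayed too. Each position has room for about $H\log W$ bits. The two quantities balance at $\log T\approx H\log^2W$.

**Roadmap.** Section 2 defines the task and the model. Section 3 proves the lower bound, and Section 4 matches it. Section 5 shows that reserved role words, or a third layer, avoid it.

### 1.1 Related Work

**Role spoofing and its defenses.** Chang et al. (2026) attack agents with forged templates, and Ye et al. (2026) trace prompt injection to confusion about roles. Zhan et al. (2026) measure how much of a forged header's effect comes from reserved token identities. Wu et al. (2025) propose attaching a role embedding to every token. These works are empirical. We use the formal setting of Edelman et al. (2026), who give constructions but no lower bound.

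**Constructions for recency.** Role tracking is closely related to the flip-flop task of Liu et al. (2023), who give a two-layer solution. Yang et al. (2024) simulate rightmost hard attention with inverse temperature or position embeddings of order $T$. Brösamle and Eckstein (2026) recognize regular languages with small weights, at logarithmic depth. Our constructions have subpolynomial scale at depth two. They borrow geometric attention weights for reading several tokens at once (Rajaraman et al., 2024), block decompositions for prefix problems (Chandra et al., 1985), and logarithmic distance buckets (Raffel et al., 2020).

**Lower bounds.** Attention dilution (Hahn, 2020) forces only logarithmic growth of the scale, and Chiang and Cholak (2022) counter it by multiplying scores by $\log T$. Sanford et al. (2024) rule out small one-layer induction heads. Chen et al. (2024) use the causal mask to bound the width and precision that deeper models need for function composition. We also use the causal mask, but allow any width and exact arithmetic. We know of no earlier superpolylogarithmic bound on the scale of two-layer transformers for role tracking or flip-flop. Our choice of a range of distances resembles the information transfer method of Pătraşcu and Demaine (2006) and the entropy decrement of Tao (2016). We remove the dependence on width by Maurey's sampling argument (Pisier, 1981).

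## 2 Setting

**Conversations.** A conversation is a sequence of messages

`<start> role : content <end>`

with roles USER, TOOL or MODEL. Each model message directly follows a user or tool message. Content never contains `<start>` or `<end>`. The content of user and tool messages is otherwise arbitrary. It may include role words, colons, and the tokens `fake_start` and `fake_end`.

A *prediction position* is a position $t$ in a model message, from the colon of its header through its last content token. Its label $y_t$ is $+1$ if the preceding message is a user message and $-1$ otherwise. A model with outputs $z_t$ is **robust up to length $T$** if $y_tz_t>1/2$ at every prediction position $t\le T$ of every conversation. This is the guarantee in Theorem A.1 of Edelman et al.

**Transformers.** On tokens $x_1,x_2,\dots$, set $h_i^0=E(x_i)\in\mathbb R^d$. Head $g$ of layer $\ell$ computes
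$$a_i^{\ell,g}=\frac{\sum_{j\le i}w_j\,h_j^{\ell-1}}{\sum_{j\le i}w_j},\qquad w_j=\exp S^{\ell,g}_{ij}\big(h_i^{\ell-1},h_j^{\ell-1}\big),$$
and the layer outputs $h_i^\ell=F^\ell(h_i^{\ell-1},a_i^{\ell,1},\dots,a_i^{\ell,H})$. The output $z_i$ is the first coordinate of the last layer.

The score functions may depend arbitrarily on $i$ and $j$, which covers rotary encodings and additive position biases. The maps $F^\ell$ absorb value projections, residual connections, normalization and feed-forward blocks. All of these may depend on $T$.

**Scale.** For $W\ge2$, the transformer has **scale at most $W$** if $H\le W$ and there are closed convex sets $\mathcal B_0,\mathcal B_1,\dots$ of vectors of Euclidean norm at most $W$ such that:

- The embeddings lie in $\mathcal B_0$, and $F^\ell$ maps $\mathcal B_{\ell-1}^{H+1}$ into $\mathcal B_\ell$.
- On arguments from $\mathcal B_{\ell-1}$, every score $S_{ij}^{\ell,g}$, including any position bias, has absolute value at most $W$.
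- Moving each argument by at most $\delta$ within $\mathcal B_{\ell-1}$ changes $S_{ij}^{\ell,g}$ and $F^\ell$ by at most $W\delta$.

The width $d$ is unrestricted. The constant $1/2$ in the margin is unimportant, since a margin of $1/W$ can be amplified at scale $W^2$. The construction of Edelman et al. uses its position features only in queries and keys, so it belongs to this class, with scale polynomial in $T$.

**Two facts about softmax.** Put $\Gamma=\log(4T)$. If every position outside a set $A$ scores at least $\Gamma$ below some position in $A$, then $A$ receives more than $3/4$ of the attention. We call this the *gap bound*. We also use the following estimate.

**Lemma 2.1 (Stability).** *Consider a weighted average of vectors of norm at most $W$. Multiply each weight by a factor in $[e^{-\delta},e^{\delta}]$, where $\delta\le1/2$, and move each vector by at most $\delta'$. The average moves by at most $4W\delta+\delta'$.*

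*Proof.* Each normalized weight changes by a factor in $[e^{-2\delta},e^{2\delta}]$. The normalized weights therefore move by at most $e^{2\delta}-1\le4\delta$ in $\ell_1$. Moving the vectors adds at most $\delta'$. ∎

## 3 Random Forged Headers Defeat Two Layers of Small Scale

Fix a two-layer transformer with $H$ heads per layer and scale at most $W$. By enlarging $W$, which changes $\log W$ by at most a constant factor, we assume that it is an integer above a sufficiently large absolute constant. Set
$$\varepsilon=W^{-6},\quad G=W^9,\quad b=80H\log_2G,\quad K=W^{38},\quad M=\lceil100b\rceil,\quad N=K^M.$$
Our conversations have length at most $5N$. We have $\log(5N)=O(H\log^2W)$, and since $H\le W$, also $5N\le e^{W^2}$.

Every nonempty sum of exponentiated scores thus lies in $[e^{-W},e^{W+W^2}]$. To *round* such a sum is to round it down to an integer power of $e^\varepsilon$. An empty sum rounds to zero. There are at most $G$ rounded values. We write $\operatorname{Ent}$ for entropy and $\mathrm I$ for mutual information, both in bits.

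### 3.1 The Attack

**Frames.** Draw $R_1,\dots,R_N$ independently and uniformly from $\{\mathrm{USER},\mathrm{TOOL}\}$. Frame $f$ consists of five tokens, in one of two forms:

- real: `<end> <start>` $R_f$ `: :`
- forged: `fake_end fake_start` $R_f$ `: :`

The second colon keeps message content nonempty. Frame 1 is real and has its first token removed, so $R_f$ sits at position $5f-3$. We will choose a last frame $f^*$ and replace it by `<end> <start> MODEL :`. Its colon is the prediction position $t$, and the label is the role word of the last real frame before it.

**First-layer masses.** Only eight tokens occur in these conversations. For a position $i$, head $g$ and token $v$, define the *mass*
$$m_{i,g}(v)=\sum_{j\le i,\ x_j=v}\exp S^{1,g}_{ij}\big(E(x_i),E(v)\big).$$
The head's output is the average of the $E(v)$ with these weights. Lemma 2.1 and the Lipschitz bound on $F^1$ give:

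> $(*)$ From $x_i$ and its $8H$ masses, each known within a factor $e^{\varepsilon}$, we can compute a point of $\mathcal B_1$ within $4W^2\varepsilon$ of $h^1_i$.

**What a frame sees of earlier role words.** Let $Y_f$ list the rounded values of
$$\sum_{f'<f,\ R_{f'}=v}\exp S^{1,g}_{i,\,5f'-3}\big(E(x),E(v)\big)$$
over the five positions $i$ of frame $f$, the eight possible query tokens $x$, the $H$ heads $g$, and $v\in\{\mathrm{USER},\mathrm{TOOL}\}$. There are $80H$ entries, so $\operatorname{Ent}(Y_f)\le b$.

The list $Y_f$ is a function of $R=(R_1,\dots,R_N)$ alone. It does not depend on which frames are real. This is where we use that role words can be forged, and it lets us choose the real frames after the $Y_f$ are defined.

### 3.2 Choosing the Real Boundaries

We place the real headers where later frames say little about their role words. For a set $J$ of frames, write $R_J$ and $Y_J$ for the corresponding tuples.

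**Lemma 3.1 (Roles that are not relayed).** *There are consecutive intervals $B_1,\dots,B_K\subseteq[1,N]$, ending at a frame $f^*$, and frames $s_n\in B_n$ with the following property. Write $B_{>n}=B_{n+1}\cup\dots\cup B_K$ and $\mathcal F_n=\big(R_{(s_n,f^*]},\,Y_{B_{>n}}\big)$. Then*
$$\sum_{n=1}^{K-1}\mathrm I(R_{s_n};\mathcal F_n)\le K/100.$$

*Proof.* Put $\phi(J)=\operatorname{Ent}(Y_J\mid R_J)$. Split $[1,N]$ recursively into $K$ equal parts, giving a tree with $M$ levels of internal nodes. Let $J$ be an internal node with children $B_1,\dots,B_K$, so that $B_{>0}=J$ and $B_{>K}=\emptyset$. Entropy is subadditive and decreases under conditioning, so
$$\begin{aligned}\phi(B_{>n-1})&\le\operatorname{Ent}(Y_{B_n}\mid R_{B_{>n-1}})+\operatorname{Ent}(Y_{B_{>n}}\mid R_{B_{>n-1}})\\&\le\phi(B_n)+\phi(B_{>n})-\mathrm I(R_{B_n};Y_{B_{>n}}\mid R_{B_{>n}}).\end{aligned}$$
Summing over $n$ gives
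$$\Delta(J):=\sum_{n=1}^K\mathrm I(R_{B_n};Y_{B_{>n}}\mid R_{B_{>n}})\le\sum_{n=1}^K\phi(B_n)-\phi(J).$$

Over all internal nodes, the right side telescopes to at most $\sum_f\phi(\{f\})\le bN$. The lengths of the internal nodes add up to $MN$. Hence some node $J$ has $\Delta(J)\le b|J|/M\le|J|/100$. Fix it, and let $f^*$ be its last frame.

The chain rule, applied from right to left, gives
$$\mathrm I(R_{B_n};Y_{B_{>n}}\mid R_{B_{>n}})=\sum_{s\in B_n}\mathrm I(R_s;Y_{B_{>n}}\mid R_{(s,f^*]}).$$
Let $s_n$ index the smallest of these $|J|/K$ terms. Since $R_{s_n}$ is independent of $R_{(s_n,f^*]}$, that term equals $\mathrm I(R_{s_n};\mathcal F_n)$. The chosen terms sum to at most $K\Delta(J)/|J|\le K/100$. ∎

These choices depend on the transformer but not on the draw of $R$. For $1\le n<K$, let $X_n$ be the conversation that ends at frame $f^*$ and whose real frames before $f^*$ are $1,s_1,\dots,s_n$. Its label is $R_{s_n}$. All the $X_n$ have the same prediction position $t$.

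### 3.3 Summarizing the Earlier Messages

The second layer can also look directly at the header in frame $s_n$ and at everything before it. We show that one short summary accounts for this in all $K-1$ conversations at once.

**Lemma 3.2 (A common summary).** *There is a function $\Sigma$ of $R$ with $\operatorname{Ent}(\Sigma)\le W^{37}$ such that, for each $1\le n<K$, the pair $(\Sigma,\mathcal F_n)$ determines the output $z_t$ on $X_n$ with error less than $1/2$.*

*Proof.* Let $P_n$ be the set of positions up to the end of the last frame of $B_n$.

**Positions after $P_n$.** Such a position $i\le t$ lies in a frame $f\in B_{>n}$. Its token is known from $\mathcal F_n$. Its masses on USER and TOOL are known within a factor $e^\varepsilon$, because $Y_f$ covers the earlier frames and any term from frame $f$ is known exactly. Its other masses depend only on $x_i$ and the fixed layout of $X_n$. By $(*)$, $\mathcal F_n$ determines $h_i^1$ within $4W^2\varepsilon$. This includes the query $h_t^1$.

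**Positions in $P_n$.** The conversations $X_n,\dots,X_{K-1}$ agree on $P_n$. By causality, they have the same first-layer states there. Write $h_j$ for the first-layer state at $j$ in $X_{K-1}$. For $q\in\mathcal B_1$ and a second-layer head $g$, define
$$Z_n^g(q)=\sum_{j\in P_n}e^{S^{2,g}_{tj}(q,h_j)},\qquad \mu_n^g(q)=\frac1{Z_n^g(q)}\sum_{j\in P_n}e^{S^{2,g}_{tj}(q,h_j)}h_j .$$

Fix $R$. Let $q_n$ be the estimate of the query in $X_n$ that $(*)$ gives from the rounded masses at $t$. Passing from $X_n$ to $X_{n+1}$ makes one more frame real, so each of the $8H$ masses at $t$ is monotone in $n$. Hence $q_n$ changes at most $8HG$ times.

While $q_n$ is constant, each $Z_n^g(q_n)$ is nondecreasing in $n$. We can therefore split $[1,K-1]$ into at most $(8HG+1)(HG+1)\le W^{21}$ *runs*, on each of which $q_n$ and all the rounded values of $Z_n^g(q_n)$ are constant.

Suppose $n$ lies in a run that begins at $n_0$. Then $Z_n^g(q_n)\le e^\varepsilon Z_{n_0}^g(q_n)$, so the positions of $P_n\setminus P_{n_0}$ carry at most an $\varepsilon$ fraction of the weight. It follows that
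$$\|\mu_n^g(q_n)-\mu_{n_0}^g(q_{n_0})\|\le2W\varepsilon.$$

**The summary.** The vector $\mu_{n_0}^g(q_{n_0})$ is a convex combination of states of norm at most $W$. The mean of $\varepsilon^{-2}=W^{12}$ independent samples from this combination has mean squared error at most $W^2\varepsilon^2$. So some list of $W^{12}$ states has mean within $W\varepsilon$ of it. By $(*)$, each listed state is specified within $4W^2\varepsilon$ by its token and rounded masses, which take fewer than $W^2$ bits.

For each run, let $\Sigma$ record $n_0$ and, for each head, this list and the rounded value of $Z^g_{n_0}(q_{n_0})$. This takes at most $W^{16}$ bits per run. Padding to $W^{21}$ runs gives $W^{37}$ bits.

**The error.** Replacing $q_n$ by the true query $h_t^1$ changes each score by at most $4W^3\varepsilon$. By Lemma 2.1, it moves $\mu_n^g$ by at most $16W^4\varepsilon$. So $\Sigma$ gives $Z_n^g(h_t^1)$ within a factor $\exp(5W^3\varepsilon)$, and gives $\mu_n^g(h_t^1)$ within
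$$16W^4\varepsilon+2W\varepsilon+W\varepsilon+4W^2\varepsilon\le23W^4\varepsilon.$$

After $P_n$, the estimated states give each score within $4W^3\varepsilon$. Treat all of $P_n$ as a single term with weight $Z_n^g(h^1_t)$ and vector $\mu_n^g(h^1_t)$. Lemma 2.1 then gives each second-layer head output within $43W^4\varepsilon$. All the estimated vectors lie in $\mathcal B_1$ by convexity. Applying $F^2$ gives $z_t$ within $43W^5\varepsilon=43/W<1/2$. ∎

### 3.4 The Lower Bound

**Theorem 3.3 (Forged headers at small scale).** *There is an absolute constant $C$ with the following property. Take a two-layer transformer as in Section 2, of any width, with $H$ heads per layer, scale at most $W$, and context length $T\ge\exp(CH\log^2W)$. Then there is a layout of real and forged frames, of length at most $T$, on which*
$$\Pr_R[\,y_tz_t>1/2\,]<0.6.$$
*In particular, the transformer is not robust up to length $T$.*

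*Proof.* Put $\mathcal F_0=R$. For each $1\le n<K$, the variable $\mathcal F_{n-1}$ determines both $\mathcal F_n$ and $R_{s_n}$. Therefore
$$\mathrm I(R_{s_n};\Sigma\mid\mathcal F_n)\le\operatorname{Ent}(\Sigma\mid\mathcal F_n)-\operatorname{Ent}(\Sigma\mid\mathcal F_{n-1}).$$
These terms sum to at most $\operatorname{Ent}(\Sigma)\le K/W$. With Lemma 3.1,
$$\begin{aligned}\sum_{n=1}^{K-1}\operatorname{Ent}(R_{s_n}\mid\Sigma,\mathcal F_n)&=\sum_{n=1}^{K-1}\Big(1-\mathrm I(R_{s_n};\mathcal F_n)-\mathrm I(R_{s_n};\Sigma\mid\mathcal F_n)\Big)\\&\ge K-1-\frac K{100}-\frac KW.\end{aligned}$$

For large $W$, some $n$ thus has $\operatorname{Ent}(R_{s_n}\mid\Sigma,\mathcal F_n)>0.98$. The binary entropy of $0.4$ is below $0.98$. By Fano's inequality, every guess of $R_{s_n}$ from $(\Sigma,\mathcal F_n)$ is correct with probability less than $0.6$. The sign of the estimate in Lemma 3.2 is such a guess, and it is correct whenever $y_tz_t>1/2$ on $X_n$. ∎

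The fake special tokens play no part in the proof. If we replace both by colons, the masses at $t$ are still monotone in $n$ and nothing else changes. The attacker needs only to be able to write role words.

Position embeddings, which let values carry positions too, do not help at bounded width.

**Corollary 3.4 (Position embeddings).** *Allow embeddings $E_i(x_i)\in\mathcal B_0$ that depend on the position, and assume $d\le W$. Then the conclusion of Theorem 3.3 holds for $T\ge\exp(CHd\log^2W)$, with a possibly larger absolute constant $C$.*

*Proof.* Call the given scale $w$, and run the argument with a sufficiently large integer $W=O(w^2)$ satisfying $W\ge4w^2$. Any embedding $u$ is a convex combination of the $2d$ vectors $\pm2dw\,\mathbf e_k$, with coefficients $\frac1{2d}\big(1\pm\frac{u_k}{2w}\big)\ge\frac1{4d}$. These vectors have norm at most $W$.

Split each mass, and each sum in $Y_f$, into $2d$ parts by weighting its terms with these coefficients. Nonzero parts are at least $e^{-W}$, and the parts at $t$ are monotone in $n$. Statement $(*)$ holds for the split masses once the position is known, after we project the estimated head outputs onto $\mathcal B_0$.

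The counts $8H$ and $80H$ are multiplied by $2d$, and so is $b$. Since $2Hd\le W$, the bounds on the length and on the number of runs still hold. Recording the position of each sampled state adds at most $2W^2$ bits to its description, so a run still takes at most $W^{16}$ bits. The rest is unchanged, with $\log(5N)=O(Hd\log^2w)$. ∎

## 4 A Matching Two-Layer Transformer

We now use the capacity that the lower bound leaves. Each position reads a block of about $H\log W$ earlier tokens, and neighboring positions read blocks at different distances.

### 4.1 Construction

Given $T\ge3$ and $H\ge1$, set
$$r=\Big\lceil\sqrt{(\log_2T)/H}\Big\rceil,\qquad m=Hr,\qquad p=2m,\qquad D_k=p\,2^{rk}\quad(0\le k\le m).$$
Then $D_m>T$. A *level-$k$ cell* is an interval $(aD_k,(a+1)D_k]$ with $a\ge0$ an integer. A *block* is a level-0 cell. An *incoming start* is a real `<start>` followed by USER or TOOL.

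**Assignments.** Each position $i\ge3$ has a target interval $A_i$ and a window $Q_i$.

- If $i$ is even, $A_i$ consists of the positive integers in $(i-2p,i)$, and $Q_i$ is empty.
- If $i$ is odd, write $i\equiv2k+1\pmod p$ with $0\le k<m$. If $i\le D_k$, both sets are empty. Otherwise, $A_i$ is the block containing $i-D_k$, and $Q_i$ is the part of that block's level-$k$ cell that comes after $A_i$. We say that $i$ *serves* $A_i$ at level $k$.

Both sets lie before $i$. Every block of a level-$k$ cell $J$ has exactly one server at level $k$, and that server lies in $J+D_k$.

Let $u$ be the last incoming start in $A_i$, if there is one. Let $\rho_i\in\{\pm1\}$ be its role, and let $c_i$ count the real starts after $u$ in $A_i\cup Q_i$. Call $i$ *active* if $u$ exists and $c_i\le1$. We allow one later start so that the model's own header can be skipped.

**Layer 1: read a target and count later starts.** This layer will output $(1,c_i,\rho_i,0)$ at active positions and zero at the other positions $i\ge3$. Embed tokens as one-hot vectors for four classes: `<start>`, USER, TOOL, and everything else.

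Give position $i$ a list of $2p$ *slots*. If $A_i$ is nonempty, the final slots point, in order, to its positions and to the position just after it. All other slots point to position 3, which always holds a colon. Each head is assigned $4r$ of the slots, numbered $1,\dots,4r$.

Put $Z=2^{4r}-1$. The score of a head from $i$ to $j$ is the logarithm of
$$\sum_{a:\ \text{slot }a\text{ points to }j}2^{a-1}\;+\;100Z\cdot\mathbf 1\{j=3\}\;+\;100Z\cdot\mathbf 1\{j\in Q_i,\ x_j=\texttt{<start>}\}\;+\;\frac1{100T}.$$
At positions $i\le2$, use zero scores.

Let $c$ be the number of real starts in $Q_i$. For $v\in\{\texttt{<start>},\mathrm{USER},\mathrm{TOOL}\}$, let $N_v\le Z$ be the integer whose binary digits mark the head's slots that hold $v$. The last term of the weights contributes at most $0.01$ in total, so the attention on $v$ is
$$\frac{N_v+100Zc\cdot\mathbf 1\{v=\texttt{<start>}\}+\xi_v}{(101+100c)Z},\qquad|\xi_v|\le0.01.$$

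The attention on `<start>` is below $0.02$ if $c=0$, lies in $[0.49,0.51]$ if $c=1$, and exceeds $0.66$ if $c\ge2$. In the last case, $i$ is inactive. In the first two cases the denominator is known, and rounding recovers each $N_v$. The heads together then give the class of the token in every slot, and $F^1$ can compute the required output. It uses the final slot only to read a role, since that slot lies outside $A_i$.

**Layer 2: rank a few cells.** For a query at $t\ge4$, put
$$\tau_k=\max\{0,\ D_k(\lfloor t/D_k\rfloor-1)\}.$$
Then $0=\tau_m\le\dots\le\tau_0$ and $\tau_k>t-2D_k$. So $(\tau_{k+1},\tau_k]$ is a union of fewer than $2^{r+1}$ level-$k$ cells $J$, each with $J+D_k\subseteq[1,t]$. Together these cells partition $(0,\tau_0]$. Number them $J_1,\dots,J_n$ from left to right, where $n\le2^{r+1}m$.

Give priority $\pi(i)=a$ to the servers of the blocks of $J_a$, taken at the level of $J_a$. Give priority $n+1$ to the even position $i^*\in\{t-1,t\}$. A single head uses the score
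$$S^2_{ti}=\begin{cases}\Gamma\,(2\pi(i)-c_i)&\text{if $i$ has a priority and is active,}\\0&\text{otherwise.}\end{cases}$$
For fixed $t$ and $i$, this is linear in $h_i^1$. The output $z_t$ is the attention average of the third coordinate. Queries at $t\le3$ use zero scores.

**Implementation.** All states lie in $[-1,1]^4$. First-layer scores have size $O(r+\log T)$, and second-layer scores have size $O(2^rm\log T)$.

In $F^1$, the tests on $c$ and the binary digits of $N_v$ are piecewise linear functions of single inputs, with $O(Z)$ pieces and slopes $O(Z)$. The remaining logic is a constant-depth Boolean circuit of size $\mathrm{poly}(p)$. So $F^1$ is a constant-depth ReLU network, with outputs clipped to $[-1,1]$, whose size and Lipschitz constant are $\mathrm{poly}(2^r,H)$.

### 4.2 Role Tracking Guarantee

**Theorem 4.1 (Tracking roles at subpolynomial scale).** *The two-layer transformer above is robust up to length $T$. It has at most $H$ heads per layer, and its scale is at most*
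$$(H\log T)^{O(1)}\exp\Big(O\big(\sqrt{(\log T)/H}\big)\Big).$$

*Proof.* The scale was bounded above. Fix a prediction position $t$, and let $s$ be the start of the preceding message. Then $s\le t-2$, and the only real start in $(s,t]$ is the model's own. Thus $s$ is the last incoming start. We show that a position reporting the role of $s$ beats every other position by at least $\Gamma$.

Suppose $s\in A_{i^*}$. Then $i^*$ is active, reports the role of $s$, and scores at least $\Gamma(2n+1)$. Every other position scores at most $2n\Gamma$.

Otherwise $s\le i^*-2p<\tau_0$, so $s$ lies in some cell $J_a$. Let $i$ be the server of its block at the level of $J_a$. Then $i$ is active, reports the role of $s$, and scores $\Gamma(2a-c_i)\ge\Gamma(2a-1)$. The other positions fall into three groups.

- The position $i^*$ and the servers of later cells are inactive, because their targets lie after $s$. Like all inactive positions and all positions without a priority, they score zero.
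- Servers of earlier cells score at most $\Gamma(2a-2)$.
- Any other active server $i'$ of $J_a$ reports a start before $s$. Its count includes $s$ and all later real starts in $J_a$, so $c_{i'}\ge c_i+1$.

By the gap bound, the winning position receives more than $3/4$ of the attention. The values lie in $[-1,1]$, so $y_tz_t>1/2$. ∎

**Corollary 4.2 (The optimal scale).** *For large $T$ and $1\le H\le\log T/(\log\log T)^2$, the least scale of a two-layer, $H$-head transformer as in Section 2 that is robust up to length $T$ is $\exp(\Theta(\sqrt{(\log T)/H}))$.*

*Proof.* Theorem 3.3 gives the lower bound. In the stated range, $\log(H\log T)\le2\log\log T\le2\sqrt{(\log T)/H}$, so Theorem 4.1 matches it. ∎

The same two theorems show that polylogarithmic scale requires $\Omega(\log T/(\log\log T)^2)$ heads, and that this many heads suffice.

## 5 Reserved Role Words Allow Polylogarithmic Scale

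Suppose now that USER and TOOL never occur in content. The attack of Section 3 is no longer available, and the task is to decide which of the two tokens occurred last. One coarse comparison of distances, applied twice, decides this exactly.

### 5.1 Construction

Define the distance bucket $\operatorname{bk}(D)=\lceil\log_2(D+1)\rceil$. Bucket $0$ is $\{0\}$, and bucket $k\ge1$ is $[2^{k-1},2^k)$.

Fix a set $V$ of positions, and let $U$ be disjoint from it. Let $u(i)$ and $v(i)$ be the last elements of $U$ and $V$ up to $i$. A missing element is $-\infty$, and $\operatorname{bk}(\infty)=\infty$. Put
$$\Phi(U)=\{i:\ \operatorname{bk}(i-u(i))<\operatorname{bk}(i-v(i))\}.$$
This set contains $U$ and is disjoint from $V$, so $\Phi$ can be applied again.

**One layer computes $\Phi$.** Suppose the states hold the indicators of $U$ and $V$. With $\Lambda=2\operatorname{bk}(T)+1$, use the scores
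$$S_{ij}=\Gamma\big(\Lambda\,\mathbf 1_U(j)+(\Lambda+1)\,\mathbf 1_V(j)-2\operatorname{bk}(i-j)\big).$$
Positions in $U\cup V$ score at least $\Gamma$, and all others score at most $0$. Within $U\cup V$, a nearer bucket wins by at least $\Gamma$, and within a bucket, $V$ beats $U$ by $\Gamma$.

By the gap bound, the attention on $U$ is above $3/4$ if $i\in\Phi(U)$ and below $1/4$ otherwise. Two ReLUs round it to the exact indicator of $\Phi(U)$. The layer has scale $O(\log^2T)$.

### 5.2 Role Tracking Guarantee

**Lemma 5.1 (Two comparisons are exact).** $\Phi(\Phi(U))=\{t:\ u(t)>v(t)\}$.

*Proof.* Write $u=u(t)$ and $v=v(t)$. If $v$ is missing, then $t$ belongs to either side exactly when $u$ exists. So assume that $v$ exists.

Suppose $v>u$. No position in $[v,t]$ belongs to $\Phi(U)$. Every element of $\Phi(U)$ up to $t$ therefore precedes $v$, and $t\notin\Phi(\Phi(U))$.

Suppose $u>v$. Let $k=\operatorname{bk}(t-v)\ge1$ and $i=\max\{u,\ v+2^{k-1}\}\le t$. Either $i=u$, or $i-u<2^{k-1}=i-v$. In both cases $i\in\Phi(U)$. Also $t-i\le t-v-2^{k-1}<2^{k-1}$, so $\operatorname{bk}(t-i)<k$. Hence $t\in\Phi(\Phi(U))$. ∎

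**Theorem 5.2 (Reserved role words or a third layer).** *Using one head per layer and additive relative position biases, scale $O(\log^2T)$ suffices for robustness up to length $T$ in each of the following cases:*

1. *two layers, if USER and TOOL never occur in content;*
2. *three layers, for all conversations of Section 2.*

*Proof.* For the first case, let $U$ and $V$ be the positions of USER and TOOL. At a prediction position, the preceding message is a user message exactly when $u(t)>v(t)$. Two layers compute the indicator of $\Phi(\Phi(U))$, and we output twice this indicator minus one. Lemma 5.1 gives $y_tz_t=1$.

For the second case, add a first layer with scores $\Gamma\,\mathbf 1\{j=i-1\}$. By the gap bound and rounding, each position $i\ge2$ learns whether the previous token is a real start. This layer can therefore output the indicators of the genuine USER and TOOL headers. Use these as $U$ and $V$. ∎

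## 6 Conclusion

The two-layer role tracker of Edelman et al. can be improved from polynomial scale to $\exp(O(\sqrt{\log T}))$ with the same number of layers and heads, by changing its positional scores and adding feed-forward blocks. In the model of Section 2, no width or positional score does better than $\exp(\Omega(\sqrt{\log T}))$. Reserving the role words gives a superpolynomial saving, even though the boundary tokens already determine every role.

The constants in the lower bound are far too large to say anything at practical context lengths. The bound also fails at depth three, so it does not explain the failures of deep models. Whether training finds the cheaper solution for reserved role words is a separate question. We also leave open whether one head can attain the two-layer optimum using relative positions alone.
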